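# A Global Time-Periodic Observer Form with One Designed Output for Every Smooth Forward Complete Leader

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed observers for nonlinear leaders have been built on the observer canonical form, whose nonlinearity depends only on outputs that are linear in the state. For a prescribed output, this form requires restrictive Lie bracket conditions. We show that these conditions disappear when the transmitted output may be designed and the coordinates may be periodic in time. Every smooth forward complete system on $\mathbb R^n$ is globally transformed into $\dot\eta=A\eta+a(t,y)$, $y=C(t)\eta$, with $\eta\in\mathbb R^n$ and a scalar $y$. All maps are smooth and periodic in $t$, the matrix $A$ is arbitrary, and $(A,C(t))$ is observable over one period. Together with one oscillator, the system also embeds in the classical time-invariant canonical form with $n+2$ states and three outputs.

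Two distributed observers follow for fixed leader-rooted digraphs and bounded leader trajectories, each with any prescribed exponential rate. The first sends one scalar along a spanning tree. It uses a common clock and no known bound on the leader. The second is time-invariant, sends three scalars per link, and uses a known bound.

## I. Introduction

In a leader-following multi-agent system, most followers cannot communicate with the leader. A distributed observer [2], [3] supplies each follower with an estimate of the leader's state, and a decentralized tracking law is then applied to that estimate.

For nonlinear leaders, Liu and Huang [4] constructed such an observer under a sign condition on the nonlinearity. Xu, Wang, Wang, Wang and Brahmia [1] proposed to change coordinates first. They assume that the leader can be put in the *observer canonical form* (OCF)
$$\dot\eta=A\eta+a(y),\qquad y=C\eta,\tag{1}$$
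with $(A,C)$ observable. Their aim was to enlarge the class of admissible leaders. This paper asks how far a choice of coordinates can enlarge it.

Earlier work on (1) falls into two groups. The first keeps the output linear in the new state and characterizes the special systems that admit the form [5]–[7]. Its extensions allow time-varying linear parts [8], immersions [9] or dynamic compensators [10], [11], and a simpler test appeared recently [12]. Structural conditions remain in all of them. The second group gives up the linear output. In particular, the Kazantzis–Kravaris/Luenberger transformation exists under weak observability assumptions in dimension $2n+2$ [13], but the output is then a nonlinear function of the new state. Embedding into a linear system with no injection at all is again restrictive [14].

These observer constructions take the output as given. In [1], however, the neighbors of the leader receive its whole state. The signal $y$ in (1) therefore need not be the output that the followers track, and it can be designed. With $n$ outputs the problem is trivial, since $y$ can be the whole state. We ask whether a number of outputs independent of $n$ suffices globally.

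There are three difficulties. 1) An arbitrary nonlinearity in $n$ variables must be reproduced exactly by nonlinearities in one variable. This takes infinitely many operations, which must fit into one period without loss of smoothness. 2) The state space is not compact, and the leader may become arbitrarily complicated at infinity. 3) The resulting output row varies in time, whereas the classical form has a constant pair $(A,C)$.

The contributions are as follows.

- Every smooth forward complete leader has a global periodic observer form of the same dimension, with one designed output (Theorem 1). Neither the design of the output nor the time dependence can be dropped.
- Every such leader, extended by an oscillator, embeds in the time-invariant OCF of order $n+2$ with three outputs (Theorem 2).
- For bounded leader trajectories and fixed leader-rooted digraphs, these forms give distributed observers with one or three scalars per link (Theorems 3 and 4). The first needs a common clock, and the second a known bound on the leader.

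The main results are Theorems 1 and 2. The observers follow from them by standard cascade and high-gain arguments; see [15], [16] for the latter.

Our proofs are related to approximation by products of shears [17], [18], and to exact generation of diffeomorphisms by vector fields with arbitrary smooth multipliers [19]. Here the representation must be exact and global, and the nonlinearity may depend on only one linear function of the state at a time. We borrow the greedy selection rule of matching pursuit [20], and the device of differentiating a ridge function with respect to its direction [21].

Section II gives preliminaries, and Section III states the results. Section IV proves the two normal forms. Section V treats the observers and the control law. Section VI returns to the examples, and Section VII concludes.

## II. Preliminaries and Problem Formulation

### A. Notation

Smooth means $C^\infty$. The standard basis of $\mathbb R^n$ is $e_1,\dots,e_n$, and $Q_\rho=[-\rho,\rho]^n$. The norm $\|\cdot\|_{C^r}$ is the supremum of all derivatives of order at most $r$. We write $X\lesssim_m Y$ if $X\le cY$ with $c$ depending only on $m$ and $n$. The matrix $A_0\in\mathbb R^{n\times n}$ has ones on its subdiagonal and zeros elsewhere.

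### B. Graph theory

The leader is node $0$, and the followers are nodes $1,\dots,N$. The weight $\alpha_{ij}$ is positive if $i$ receives from $j\ne i$, and is zero otherwise. Define $\mathcal H\in\mathbb R^{N\times N}$ by $\mathcal H_{ii}=\sum_{j=0}^N\alpha_{ij}$ and $\mathcal H_{ij}=-\alpha_{ij}$ for $i\neq j$. If every follower is reachable from node $0$, all eigenvalues of $\mathcal H$ have positive real part [22].

### C. Differential geometry

An embedding $\mathbb R^n\to\mathbb R^n$ is a smooth diffeomorphism onto an open subset. Unless stated otherwise, limits and neighborhoods of maps refer to uniform convergence of every derivative on compact sets. We use three standard facts.

- **(F1)** Composition is continuous. If diffeomorphisms $W_j$ of $\mathbb R^n$ converge to an embedding $\Theta$, then $W_j^{-1}\circ\Theta\to\mathrm{id}$.
- **(F2)** Flows depend continuously on the vector field. The Euler and Lie–Trotter splitting schemes converge to the flow, uniformly over bounded time intervals.
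- **(F3)** Let $\Theta_s$, $0\le s\le1$, be a smooth family of embeddings with $\Theta_0=\mathrm{id}$. On any given compact set, $\Theta_1$ equals the time-one map of a compactly supported time-dependent field. This field is obtained by cutting off $(\partial_s\Theta_s)\circ\Theta_s^{-1}$.

### D. Problem formulation

The leader is
$$\dot w=p(w),\qquad w\in\mathbb R^n,\tag{2}$$
with flow $\varphi_t$. The followers must estimate $w$ and track a smooth output $q(w)$. The leader may transmit a designed function of its state and a clock.

**Assumption 1.** The field $p$ is smooth, and every solution of (2) exists for all $t\ge0$.

**Assumption 2.** The graph is fixed, and every follower is reachable from the leader.

## III. Motivation and Improvement

### A. Existing results and motivation

The following examples show that time dependence alone is not enough, and neither is output design alone.

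**Example 1.** Let $\dot w_1=w_2$ and $\dot w_2=\sin w_2$, with the prescribed output $y=w_1$. Suppose that smooth time-varying local coordinates give $\dot\eta=A\eta+a(t,y)$, $y=C(t)\eta$. Differentiate $y$ twice. For fixed $t$, both $\dot y=w_2$ and $\ddot y=\sin w_2$ are affine in $\eta$ along each line $C(t)\eta=\text{const}$. Since $w_2$ is not constant along that line, the sine function would be affine on an interval. So no such coordinates exist.

**Example 2.** Let $\dot w=-w$ on $\mathbb R^n$. Suppose that a time-invariant immersion $\eta=\Phi(w)$, of any dimension, gives (1) with any choice of output. Put $J=D\Phi(0)$, which is injective. Linearization gives $-J=(A+Da\,C)J$. If $CJv=0$, then $AJv=-Jv$, and observability forces $v=0$. So at least $n$ outputs are needed.

### B. Observer forms without geometric conditions

**Theorem 1.** *Let Assumption 1 hold, and let $A\in\mathbb R^{n\times n}$ be arbitrary. There are smooth maps*
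$$\Phi:\mathbb R\times\mathbb R^n\to\mathbb R^n,\qquad C:\mathbb R\to\mathbb R^{1\times n},\qquad a:\mathbb R\times\mathbb R\to\mathbb R^n,$$
*all $1$-periodic in $t$, with the following properties.*

1. *Each $\Phi(t,\cdot)$ is an embedding, and $\Phi(0,\cdot)=\mathrm{id}$. If $p$ is also backward complete, each $\Phi(t,\cdot)$ is onto.*
2. *Along every solution of (2), from any initial time, $\eta=\Phi(t,w)$ satisfies*
$$\dot\eta=A\eta+a(t,y),\qquad y=C(t)\eta\in\mathbb R.\tag{3}$$
3. *The pair $(A,C(t))$ is observable on $[0,1]$. For every $\kappa\in\mathbb R$ there is a smooth $1$-periodic column $G(t)$ such that $A-G(t)C(t)$ has monodromy matrix $e^{A-\kappa I}$.*

Periodicity is what makes this form useful. For a complete leader, the nonperiodic coordinates $\varphi_{-t}(w)$ make the dynamics trivial. Their distortion can grow without bound, so convergence in those coordinates does not imply convergence in $w$.

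For the time-invariant version, take the canonical pair with observability indices $(n,1,1)$:
$$\bar A=\operatorname{diag}(A_0,0,0),\qquad \bar C=\operatorname{diag}(e_n^T,1,1).$$
Let $\mathcal Y=\mathbb R\times(\mathbb R^2\setminus\{0\})$.

**Theorem 2.** *Let Assumption 1 hold, and append the oscillator $\dot\omega=1$, $\omega\in\mathbb R/\mathbb Z$. There are a smooth embedding $E:(\mathbb R/\mathbb Z)\times\mathbb R^n\to\mathbb R^{n+2}$ and a smooth map $\bar a:\mathcal Y\to\mathbb R^{n+2}$ such that, along every solution, $x=E(\omega,w)$ satisfies*
$$\dot x=\bar Ax+\bar a(\bar y),\qquad \bar y=\bar Cx\in\mathcal Y.\tag{4}$$

### C. New distributed observers

Choose a spanning tree rooted at the leader, and let $\pi(i)$ be the parent of follower $i$. With $\hat y_0=y$ and a common clock, consider
$$\dot{\hat\eta}_i=A\hat\eta_i+a(t,\hat y_{\pi(i)})+G(t)(\hat y_{\pi(i)}-\hat y_i),\qquad \hat y_i=C(t)\hat\eta_i.\tag{5}$$
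Since $\eta=w$ at integer times, no inversion of $\Phi$ is needed. For integers $k$, set
$$\hat w_i(t)=\varphi_{t-k}(\hat\eta_i(k)),\qquad k\le t<k+1.$$

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $\lambda>0$. Choose $G$ from Theorem 1 so that all eigenvalues of $A-\kappa I$ have real part less than $-\lambda$. Then all solutions of (5) exist for $t\ge0$, and the children of the leader have exactly linear error dynamics. For every bounded leader trajectory and all observer initial states, $\hat w_i-w=O(e^{-\lambda t})$ for every $i$.*

The second observer needs neither a tree nor a common clock. Fix a compact set $\mathcal K\subset\mathbb R^n$. Choose compactly supported smooth maps $a_{\mathcal K}$ on $\mathbb R^3$ and $\Pi$ on $\mathbb R^{n+2}$ such that
$$a_{\mathcal K}(\bar CE(\omega,w))=\bar a(\bar CE(\omega,w)),\qquad \Pi(E(\omega,w))=w$$
for all $\omega$ and all $w\in\mathcal K$. Such maps exist by compactness and because $E$ is an embedding. The leader runs the oscillator and transmits $\hat y_0=\bar y$. The followers use
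$$\dot{\hat x}_i=\bar A\hat x_i+a_{\mathcal K}(\hat y_i)+\bar G\sum_{j=0}^N\alpha_{ij}(\hat y_j-\hat y_i),\qquad \hat y_i=\bar C\hat x_i,\quad \hat w_i=\Pi(\hat x_i).\tag{6}$$

**Theorem 4.** *Let Assumptions 1 and 2 hold, and let $\lambda>0$. There is a constant gain $\bar G$, depending on $\mathcal K$, $\lambda$ and the graph, such that $\hat w_i-w=O(e^{-\lambda t})$ for every $i$. This holds for every leader trajectory contained in $\mathcal K$ and all observer initial states.*

## IV. Proofs of Theorems 1 and 2

We first construct a system of the form (3) whose period map is $\varphi_1$. The coordinates are then obtained by comparing the two flows, as in Floquet theory.

### A. Preparation

**Definition 1.** A *program* is a pair of smooth maps $\ell:\mathbb R\to\mathbb R^{1\times n}$ and $b:\mathbb R^2\to\mathbb R^n$ that vanish for $t\notin[0,1]$ and satisfy
$$\dot\ell(t)=0\quad\text{whenever}\quad b(t,\cdot)\not\equiv0.\tag{7}$$
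Its equation is
$$\dot z=b(t,\ell(t)z).\tag{8}$$
The program *realizes* $\Psi$ if every solution starting at time $0$ exists on $[0,1]$ and satisfies $z(1)=\Psi(z(0))$. It is *complete* if every solution, from any initial time, exists on $\mathbb R$. Its *$m$-size* is the larger of $\|\ell\|_{C^m}$ and $\|b\|_{C^m(\mathbb R\times[-m,m])}$.

A complete program realizes a diffeomorphism of $\mathbb R^n$. By rescaling time, a program can be run on an interval of length $\tau\le1$. This multiplies its $m$-size by at most $\tau^{-m-1}$. Running programs in succession composes their maps.

**Definition 2.** A *ridge map* with row $\theta\in\mathbb R^{1\times n}$ and smooth profile $g:\mathbb R\to\mathbb R^n$ is a map $R(z)=z+g(\theta z)$ for which $y\mapsto y+\theta g(y)$ is an increasing diffeomorphism of $\mathbb R$.

For $0\le s\le1$, the map $h_s(y)=y+s\theta g(y)$ is then an increasing diffeomorphism. Hence $z\mapsto z+sg(\theta z)$ has the smooth inverse $z\mapsto z-sg(h_s^{-1}(\theta z))$.

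Fix a smooth nondecreasing $\sigma$ that equals $0$ for $t\le1/3$ and $1$ for $t\ge2/3$. Fix also $\chi\in C_c^\infty(0,1)$ that equals $1$ on $[1/3,2/3]$. The program
$$\ell(t)=\chi(t)\theta,\qquad b_R(t,y)=\dot\sigma(t)\,g\big(h_{\sigma(t)}^{-1}(y)\big)\tag{9}$$
has the solutions $z_0+\sigma(t)g(\theta z_0)$. It is therefore complete and realizes $R$. If $|\theta|=1$, $r\ge1$ and $\|g\|_{C^r}\le1/2$, the chain rule gives
$$\|b_R\|_{C^r}\lesssim_r\|g\|_{C^r}.\tag{10}$$

The first lemma writes a periodic map near the identity as an infinite product of ridge maps. For $2\pi\mathbb Z^n$-periodic $f$ and integers $s\ge0$, put
$$\|f\|_s=\sum_{k\in\mathbb Z^n}\langle k\rangle^s|\hat f(k)|,\qquad \langle k\rangle=1+|k|.$$
We use the constants
$$s_0=2n+2,\quad Z=\sum_{k\in\mathbb Z^n}\langle k\rangle^{-n-1},\quad B_s=2^s\sum_{\nu\ge1}\frac{\nu^{s+1}}{\nu!},\quad \delta_s=\frac1{4B_sZ}.$$

**Lemma 1.** *Let $F:\mathbb R^n\to\mathbb R^n$ be smooth and $2\pi\mathbb Z^n$-periodic, with $\|F\|_{s_0}\le\delta_{s_0}$. There are ridge maps $R_j$, with unit rows $\theta_j$ and profiles $g_j$, such that*
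$$R_j\circ\cdots\circ R_1\circ(\mathrm{id}+F)\to\mathrm{id}\quad\text{uniformly},$$
*and $\Gamma_m:=\sup_j j^m\|g_j\|_{C^m}$ is finite for every $m\ge1$. If also $\|F\|_s\le\delta_s$ for $s=(2m+1)(n+1)$, then $\Gamma_m\lesssim_m\|F\|_s$.*

*Proof.* Set $F_1=F$. Given $F_j$, choose $k_j$ to maximize $|\hat F_j(k)|$. Put $c_j=2\hat F_j(k_j)$ if $k_j\neq0$, and $c_j=\hat F_j(0)$ otherwise. Define
$$R_j(z)=z-\operatorname{Re}(c_je^{ik_j\cdot z}),\qquad \mathrm{id}+F_{j+1}=R_j\circ(\mathrm{id}+F_j).$$
Thus $g_j(y)=-\operatorname{Re}(c_je^{i|k_j|y})$ and $\theta_j=k_j^T/|k_j|$, with any unit row if $k_j=0$. If some $F_j$ vanishes, all remaining factors are the identity, and the estimates below are needed only before that index.

*One step.* We have
$$F_{j+1}=\big[F_j-\operatorname{Re}(c_je^{ik_j\cdot z})\big]-\operatorname{Re}\big[c_je^{ik_j\cdot z}(e^{ik_j\cdot F_j}-1)\big].$$
The first bracket is $F_j$ with the modes $\pm k_j$ deleted. Its norm is $\|F_j\|_s-|c_j|\langle k_j\rangle^s$.

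For the second bracket, use $\langle l_1+\dots+l_\nu\rangle^s\le\nu^s\sum_i\langle l_i\rangle^s$. For scalar $f$, this gives
$$\|f^\nu\|_s\le\nu^{s+1}\|f\|_s\|f\|_0^{\nu-1},\qquad \|e^{ik\cdot z}f\|_s\le2^s\big(\langle k\rangle^s\|f\|_0+\|f\|_s\big).$$
Put $\mu_j=|k_j|\,\|F_j\|_0$. If $\mu_j\le1$, expanding the exponential yields, for every $s\ge0$,
$$\|F_{j+1}\|_s\le(1+B_s|c_j||k_j|)\|F_j\|_s-(1-B_s\mu_j)|c_j|\langle k_j\rangle^s.\tag{11}$$

Each $|\hat F_j(k)|$ is bounded both by $|c_j|$ and by $\|F_j\|_s\langle k\rangle^{-s}$. Hence, for $s\ge s_0$,
$$\|F_j\|_0\le Z|c_j|^{1-(n+1)/s}\|F_j\|_s^{(n+1)/s}.\tag{12}$$
Taking $s=s_0$ gives
$$\mu_j\le Z\big(|c_j|\langle k_j\rangle^{s_0}\|F_j\|_{s_0}\big)^{1/2}\le Z\|F_j\|_{s_0}.\tag{13}$$

*All norms stay bounded.* Suppose that $s\ge s_0$ and $\|F_j\|_s\le\delta_s$. Then $B_s\mu_j\le1/4$ and $B_s\|F_j\|_s\le1/4$, so (11) gives
$$\|F_{j+1}\|_s\le\|F_j\|_s-\tfrac12|c_j|\langle k_j\rangle^s.\tag{14}$$
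By induction, (14) holds for all $j$ when $s=s_0$. In particular $|g_j'|\le\|F_j\|_{s_0}\le1/4$, so each $R_j$ is a ridge map.

Summing (14) shows that $\sum_j|c_j|\langle k_j\rangle^{s_0}<\infty$, and then (13) gives $\mu_j\to0$. For any fixed $s$, we therefore have $B_s\mu_j\le1$ for large $j$. Since $\sum_j|c_j||k_j|<\infty$, (11) shows that $M_s:=\sup_j\|F_j\|_s$ is finite. If $s\ge s_0$ and $\|F\|_s\le\delta_s$, then (14) gives $M_s=\|F\|_s$.

*Decay.* At $s=0$, (11) gives $\|F_{j+1}\|_0\le\|F_j\|_0-|c_j|/2$. Take $s=(2m+1)(n+1)$ and $x_j=\|F_j\|_0/M_s\le1$. By (12),
$$x_{j+1}\le x_j\big(1-\kappa x_j^{1/(2m)}\big),\qquad \kappa=\tfrac12Z^{-1-1/(2m)}.$$
Bernoulli's inequality gives $x_{j+1}^{-1/(2m)}\ge x_j^{-1/(2m)}+\kappa/(2m)$. Hence
$$|c_j|\le\|F_j\|_0\lesssim_mM_sj^{-2m},$$
which proves uniform convergence. Finally,
$$\|g_j\|_{C^m}\le|c_j|\langle k_j\rangle^m\le(|c_j|M_s)^{1/2}\lesssim_mM_sj^{-m}.\qquad\blacksquare$$

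The rows $\theta_j$ need not converge. To join them into a smooth curve, we shrink them faster than any power of $j$, but much more slowly than the profiles decay.

**Lemma 2.** *Let $K$ be compact, $m\ge1$ and $\varepsilon>0$. For every smooth $\Theta$ in some neighborhood of the identity, a complete program of $m$-size at most $\varepsilon$ realizes a map equal to $\Theta$ on $K$.*

*Proof.* A fixed dilation of $z$ only multiplies $\ell$ and $b$ by constants, so assume $K\subset Q_1$. Multiply $\Theta-\mathrm{id}$ by a fixed cutoff that equals $1$ on $Q_1$ and is supported in $Q_2$. Extend the result $2\pi\mathbb Z^n$-periodically and add the identity. For $\Theta$ near the identity, this gives a diffeomorphism $\Theta'$ equal to $\Theta$ on $K$.

Write its inverse as $\mathrm{id}+F$. Then $F$ is periodic, and each $\|F\|_s$ tends to zero as $\Theta\to\mathrm{id}$. Lemma 1 gives $R_j\circ\dots\circ R_1\to\Theta'$ uniformly.

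Let $\epsilon,\delta\in(0,1/2]$ be constants to be chosen, and put
$$D_d(j)=j^{(d+2)^2}\|g_j\|_{C^d}\le\Gamma_{(d+2)^2+1}/j.$$
By Lemma 1, we can shrink the neighborhood so that $D_{2m}(j)\le\delta$ for all $j$. Let $d_j$ be the largest integer $d\in[2m,2m+j]$ with $D_d(j)\le\delta$. Since $D_d(j)\to0$ for each fixed $d$, we have $d_j\to\infty$.

Set $\epsilon_j=\epsilon j^{-d_j}$. The program
$$\big(\epsilon_j\chi(t)\theta_j,\ b_{R_j}(t,y/\epsilon_j)\big)$$
realizes $R_j$. Run it on the interval $[1-1/j,\,1-1/(j+1)]$, whose length is at least $1/(2j^2)$. On this interval, for $1\le r\le d_j$, (10) gives
$$\|\ell\|_{C^r}\lesssim_r\epsilon j^{2r-d_j},\qquad \|b\|_{C^r}\lesssim_r\epsilon^{-r}j^{2+rd_j}\|g_j\|_{C^r}\le\epsilon^{-r}\delta j^{-2}.$$

Thus all derivatives tend to zero as $t\uparrow1$, uniformly in $y$, and the concatenation is a program. Its vector field is bounded, so it is complete. By continuity of its solutions, it realizes $\Theta'$. Its $m$-size is $\lesssim_m\epsilon+\epsilon^{-m}\delta$. Choose first $\epsilon$ and then $\delta$ small enough. ∎

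The next two lemmas deal with noncompactness. They show that an arbitrarily complicated change far from the origin can be made by a program of small size.

**Lemma 3.** *Let $m\ge1$, let $\theta\ne0$ be a row, and let $X$ be a smooth field with compact support in $\{\theta z>m\}$. The time-one map of $X$ is a limit of maps realized by complete programs of $m$-size at most $2\|\chi\|_{C^m}|\theta|$.*

*Proof.* Use linear coordinates $(u,v)\in\mathbb R\times\mathbb R^{n-1}$ with $u=\theta z$. Choose $m<u_1<u_0$ such that $\operatorname{supp}X\subset\{u>u_0\}$. Fix a cube $K$, and a closed ball $K'$ whose interior contains $K\cup\operatorname{supp}X$.

*Approximation.* On $K'$, the field $X$ is a limit of finite sums of terms $v^\alpha f(u)$, with $f=0$ for $u\le u_0$. To see this, convolve in $v$ with a Gaussian and truncate the Taylor series in $v$.

Let $g$ be the $|\alpha|$-fold primitive of $f$ that vanishes for $u\le u_0$. Then
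$$v^\alpha f(u)=\partial_\lambda^\alpha\, g(u+\lambda v)\big|_{\lambda=0}.$$
Replace these derivatives by difference quotients, and cut off $g$ at large arguments. It follows that $X$ is a limit on $K'$ of finite sums of fields $g(u+\lambda v)$, where $g$ has compact support and
$$g=0\ \text{ on }(-\infty,u_0],\qquad |\lambda v|\le u_0-u_1\ \text{ on }K'.\tag{15}$$

A sufficiently short Euler step for such a field is a ridge map. By (F2), the time-one map of $X$ is approximated on $K$, to any order and accuracy, by a product
$$W=R_\nu\circ\dots\circ R_1.$$
Here each $R_i$ has a row $(1,\lambda_i)$ and a profile satisfying (15), and all partial products map $K$ into $K'$.

*Making the rows nearly equal.* Keep $W$ fixed, and let $\epsilon>0$. Choose an increasing diffeomorphism $h$ of $\mathbb R$ with
$$h(u)=u\quad(u\le m),\qquad h(u)=u_1+\epsilon(u-u_1)\quad(u\ge u_1).$$
Set
$$H(u,v)=(h(u),v),\qquad L(u,v)=(u_1+\epsilon(u-u_1),v),\qquad \tilde R_i=L\circ R_i\circ L^{-1}.$$
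The maps $H^{\pm1}$ are ridge maps with row $\theta$, and their profiles vanish for $y\le m$. Since $L$ is affine, $\tilde R_i$ is a ridge map with row $\tilde\theta_i=(1,\epsilon\lambda_i)$. Its profile vanishes for $y\le u_1+\epsilon(u_0-u_1)$.

We claim that $\tilde R_i(Hz)=H(R_iz)$ whenever $z=(u,v)$ and $R_iz$ both lie in $K'$.

- If $u\le u_1$, then (15) shows that $R_i$ fixes $z$ and $\tilde R_i$ fixes $Hz$.
- If $u>u_1$, then either $R_iz=z$ or $u+\lambda_iv>u_0$. The latter half-space is preserved by $R_i$, because its scalar map is increasing and fixes $u_0$. In both cases the first coordinate of $R_iz$ exceeds $u_1$, by (15). So $H=L$ at both $z$ and $R_iz$.

The claim gives
$$W=H^{-1}\circ\tilde R_\nu\circ\dots\circ\tilde R_1\circ H\quad\text{on }K.$$
Run the injections (9) of these $\nu+2$ ridge maps on equal subintervals of $[1/3,2/3]$. Use the row
$$\ell=\chi\theta+\sum_{i=1}^\nu\chi_i\,(\tilde\theta_i-\theta),$$
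where $\chi_i$ is $\chi$ rescaled to the subinterval of $\tilde R_i$. This program is complete, and $b=0$ for $y\le m$. As $\epsilon\to0$, the number $\nu$ stays fixed and $\tilde\theta_i\to\theta$. The size bound follows. ∎

**Lemma 4.** *For every $m\ge1$ and $\varepsilon>0$, all sufficiently large $\rho$ have the following property. If an embedding $\Theta:\mathbb R^n\to\mathbb R^n$ is the identity on $Q_\rho$, and $K$ is compact, then a complete program of $m$-size at most $\varepsilon$ realizes a map equal to $\Theta$ on $K$.*

*Proof.* We first show that $\Theta$ is a limit of maps realized by complete programs of $m$-size $\lesssim_m1/\rho$.

The family $\Theta_s(z)=\Theta(sz)/s$, with $\Theta_0=\mathrm{id}$, is smooth and fixes $Q_\rho$ pointwise. By (F3), on any given cube, $\Theta$ is the time-one map of a compactly supported time-dependent field that vanishes on $Q_\rho$. A partition of unity and (F2) approximate this map by a product $\Xi_\nu\circ\dots\circ\Xi_1$. Each $\Xi_j$ is the time-one map of a field with compact support in one of the half-spaces $\{\pm z_i>\rho/2\}$.

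Now choose $\Lambda>\rho$. Take an odd increasing diffeomorphism $h$ of $\mathbb R$ that is the identity on $[-\rho/4,\rho/4]$ and has $h(\rho/2)=\Lambda$. Put
$$S(z)=(h(z_1),\dots,h(z_n)).$$
Each of $S^{\pm1}$ is a product of $n$ ridge maps with rows $(4m/\rho)e_i^T$ and profiles vanishing on $[-m,m]$. By (9), each is realized by a complete program of $m$-size $\lesssim_m1/\rho$, whatever the value of $\Lambda$.

The map $S\circ\Xi_j\circ S^{-1}$ is the time-one map of a field with compact support in $\{\pm z_i>\Lambda\}$. Apply Lemma 3 with $\theta=\pm(m/\Lambda)e_i^T$. The product of these $\nu$ maps is then a limit of maps realized with $m$-size $\lesssim_m\nu^{m+1}/\Lambda$. Take $\Lambda>\nu^{m+1}\rho$, and run $S$ first and $S^{-1}$ last. This proves the preliminary assertion.

Let $W_j\to\Theta$ be the resulting diffeomorphisms. By (F1) and Lemma 2, for large $j$ a complete program of $m$-size at most $1/\rho$ realizes a map equal to $W_j^{-1}\circ\Theta$ on $K$. Follow it by the program for $W_j$. The result equals $\Theta$ on $K$ and has $m$-size $\lesssim_m1/\rho$. The constant is independent of $\Theta$ and $K$. ∎

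### B. Main body of the proofs

**Proposition 1.** *Every orientation-preserving embedding $\Psi:\mathbb R^n\to\mathbb R^n$ is realized by a program. The program can be chosen so that, for every $t\in(0,1]$, its transition map from time $t$ to time $1$ is a diffeomorphism of $\mathbb R^n$.*

*Proof.* Let $J_j=[2^{-j-1},2^{-j}]$ for $j\ge0$. For $j\ge1$, choose increasing radii $\rho_j\ge j$ from Lemma 4, with $m=j$ and $\varepsilon=|J_j|^{j+1}/j$.

*The first cube.* The embeddings
$$z\mapsto s\Psi(0)+\frac{\Psi(sz)-\Psi(0)}s$$
join $D\Psi(0)$ to $\Psi$. The matrix $D\Psi(0)$ can be joined to $I$ through invertible matrices. By (F3), $\Psi$ agrees on $Q_{\rho_1}$ with the time-one map of a time-dependent field supported inside a larger cube $K$.

Divide its flow into short time steps. Each step preserves $K$ and is as close to the identity as we wish. Applying Lemma 2 to each step gives a complete program whose map $P_0$ equals $\Psi$ on $Q_{\rho_1}$.

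*Induction.* Suppose that $P_0\circ\dots\circ P_{j-1}=\Psi$ on $Q_{\rho_j}$. The embedding
$$\Theta_j=(P_0\circ\dots\circ P_{j-1})^{-1}\circ\Psi$$
is the identity on $Q_{\rho_j}$. Lemma 4 gives a complete program, of $j$-size at most $|J_j|^{j+1}/j$, whose map $P_j$ equals $\Theta_j$ on $Q_{\rho_{j+1}}$. Hence
$$P_0\circ\dots\circ P_j=\Psi\quad\text{on }Q_{\rho_{j+1}}.\tag{16}$$

*The limit.* Run the program for $P_j$ on $J_j$, so that later corrections act earlier in time. For $j\ge1$, all derivatives of $\ell$ and $b$ of order at most $j$ are bounded by $1/j$ when $t\in J_j$ and $|y|\le j$. Extension by zero to $t\le0$ is therefore smooth. Each interval $[t,1]$ with $t>0$ meets only finitely many complete programs, which proves the assertion about transition maps.

Fix $z_0$, and let $z(t)$, $0<t\le1$, be the solution with $z(1)=\Psi(z_0)$. By (16), $z(2^{-j-1})=z_0$ for all large $j$. The vector field is smooth near $(0,z_0)$. Local existence and uniqueness therefore extend this solution to $t=0$, with $z(0)=z_0$. So the program realizes $\Psi$. ∎

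**Proof of Theorem 1.** By forward completeness and Liouville's formula, $\Psi=e^{-A}\varphi_1$ is an orientation-preserving embedding of $\mathbb R^n$. Run its program from Proposition 1 on $[0,1/2]$. On $[1/2,1]$, run a program with $b=0$ whose row equals $e_i^T$ on an open interval $T_i$, for $i=1,\dots,n$.

Call the combined program $(\ell,b)$. For $0\le t\le1$, define
$$C(t)=\ell(t)e^{-At},\qquad a(t,y)=e^{At}b(t,y).$$
All derivatives of these maps vanish at $t=0$ and $t=1$, so their periodic extensions are smooth. On $[0,1]$, the substitution $\eta=e^{At}z$ turns (8) into (3).

Let $U_{t,s}$ be the transition map of (3) from time $s$ to time $t$. For every integer $k$, we have $U_{k+1,k}=\varphi_1$ on $\mathbb R^n$. Also, $U_{t,k}$ is a diffeomorphism of $\mathbb R^n$ for $k-1<t\le k$. Define
$$\Phi(t,w)=U_{t,k}(\varphi_{k-t}(w)),\qquad k-1<t\le k.\tag{17}$$
This map is periodic and has property 1.

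Since $U_{k,k+1}\circ\varphi_1=\mathrm{id}$, the formula
$$\Phi(t,w)=U_{t,k+1}(\varphi_{k+1-t}(w))$$
holds throughout $k-1<t<k+1$. Hence $\Phi$ is smooth, including at integer times. Along a leader solution, $\varphi_{k+1-t}(w(t))$ is constant, which proves property 2.

The observability Gramian on $[0,1]$ is $\int_0^1\ell^T\ell\,dt$. It is positive definite because of the intervals $T_i$. Choose $\psi_i\in C_c^\infty(T_i)$ with integral $1$, and extend periodically the gain
$$G(t)=\kappa e^{At}\sum_{i=1}^n\psi_i(t)e_i.$$
If $\dot{\tilde\eta}=(A-GC)\tilde\eta$, then the components of $\tilde z=e^{-At}\tilde\eta$ satisfy $\dot{\tilde z}_i=-\kappa\psi_i\tilde z_i$ on $[0,1]$. Hence $\tilde\eta(1)=e^{A-\kappa I}\tilde\eta(0)$, which proves property 3. ∎

**Proof of Theorem 2.** Use the preceding construction with $A=A_0$, and put $c(t)=e_n^Te^{A_0t}$. We will change $\ell$, only where $b$ vanishes, so that its derivative becomes a scalar multiple of $c$.

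Let $\Sigma$ consist of $0$, $1$ and the closure of the open set $\{t:b(t,\cdot)\not\equiv0\}$. By Definition 1, $\dot\ell$ and all its derivatives vanish on $\Sigma$. Let $J=(t_0,t_0+\tau)$ be a component of $[0,1]\setminus\Sigma$. Taylor's formula gives
$$\Delta_J:=\ell(t_0+\tau)-\ell(t_0)=O(\tau^r)\quad\text{for every }r,\tag{18}$$
with constants independent of $J$.

The rows $c^{(i)}(t_0)=e_n^TA_0^ie^{A_0t_0}$, $0\le i<n$, form a basis. So $\Delta_J=\sum_id_ic^{(i)}(t_0)$, where $d_i=O(|\Delta_J|)$ uniformly in $J$. Fix functions $\phi_i\in C_c^\infty(0,1)$ with
$$\int_0^1\phi_i(s)\frac{s^j}{j!}\,ds=\delta_{ij},\qquad 0\le i,j<n,$$
and set
$$\beta_J(t)=\sum_{i=0}^{n-1}d_i\tau^{-i-1}\phi_i\Big(\frac{t-t_0}\tau\Big).$$
Since $c$ is a polynomial of degree $n-1$, we have $\int_J\beta_Jc\,dt=\Delta_J$. By (18), $\|\beta_J\|_{C^r}=O(\tau)$ for every $r$. The lengths $\tau$ sum to at most $1$, so $\beta=\sum_J\beta_J$ converges in every $C^r$.

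Put $\tilde\ell(t)=\int_0^t\beta c$. For $t\in\Sigma$, both $\tilde\ell(t)$ and $\ell(t)$ equal $\sum_{J\subset[0,t]}\Delta_J$. Thus $(\tilde\ell,b)$ is a program with the same equation as $(\ell,b)$.

Extend $\beta$ and $\tilde C(t)=\tilde\ell(t)e^{-A_0t}$ periodically from $[0,1]$; both extensions are smooth. With $\eta=\Phi(t,w)$ and $\xi=\tilde C(t)\eta$, we obtain
$$\dot\eta=A_0\eta+a(t,\xi),\qquad \dot\xi=\beta(t)\eta_n+\tilde C(t)a(t,\xi).\tag{19}$$

These identities hold from every initial time, so $t$ can be replaced by the phase $\omega$. Identify $\mathbb R^2$ with $\mathbb C$, and define
$$u=e^{\xi+2\pi i\omega},\qquad E(\omega,w)=(\Phi(\omega,w),u).$$
Both $\xi$ and $\omega\in\mathbb R/\mathbb Z$ are smooth functions of $u\ne0$. By (19),
$$\dot\eta=A_0\eta+a(\omega,\xi),\qquad \dot u=u\big(\beta(\omega)\eta_n+\tilde C(\omega)a(\omega,\xi)+2\pi i\big).$$
This is (4) with $\bar y=(\eta_n,u)$.

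Finally, $(\omega,w)\mapsto(\omega,\Phi(\omega,w))$ is an injective local diffeomorphism, and $u$ determines $\omega$. So $E$ has a smooth left inverse on an open neighborhood of its image, and is an embedding. ∎

**Remark 1.** If $\xi$, $\cos2\pi\omega$ and $\sin2\pi\omega$ are kept as separate states, one obtains an OCF of order $n+3$ with four outputs. Its injection is given on a closed submanifold of $\mathbb R^4$, so it extends smoothly to all of $\mathbb R^4$.

## V. Distributed Observers and Distributed Control Law

### A. Convergence of the observers

**Proof of Theorem 3.** Given the parent's signal, (5) is linear in $\hat\eta_i$. Solutions therefore exist for all $t\ge0$, by induction along the tree.

Put $\tilde\eta_i=\hat\eta_i-\eta$, $\tilde\eta_0=0$ and $d_i=C(t)\tilde\eta_{\pi(i)}$. Then
$$\dot{\tilde\eta}_i=(A-GC)\tilde\eta_i+Gd_i+a(t,y+d_i)-a(t,y).$$
For a child of the leader, $d_i=0$, and this equation is linear. By Floquet theory, the transition matrix of $A-GC$ is $O(e^{-\lambda'(t-s)})$ for $t\ge s$, with some $\lambda'>\lambda$.

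If $w$ is bounded, then so is $y$. Suppose that $d_i=O(e^{-\lambda t})$. Since $a$ is periodic in $t$ and Lipschitz on bounded sets, the forcing term is $O(e^{-\lambda t})$. Variation of constants gives $\tilde\eta_i=O(e^{-\lambda t})$, and induction covers all followers.

Finally, $\eta(k)=w(k)$ at integer times, and the maps $\varphi_s$, $0\le s\le1$, are uniformly Lipschitz on bounded sets. The same estimate therefore holds for $\hat w_i-w$. ∎

**Proof of Theorem 4.** As in [16], let $P>0$ solve
$$\bar AP+P\bar A^T-P\bar C^T\bar CP+I=0.$$
Set $G_0=cP\bar C^T$, where $2c\operatorname{Re}\mu\ge1$ for every eigenvalue $\mu$ of $\mathcal H$. Then
$$(\bar A-\mu G_0\bar C)P+P(\bar A-\mu G_0\bar C)^*\le-I.$$
Triangularizing $\mathcal H$ shows that $\mathcal M=I_N\otimes\bar A-\mathcal H\otimes G_0\bar C$ is Hurwitz. Let $P_2>0$ solve $\mathcal M^TP_2+P_2\mathcal M=-I$.

For $\gamma\ge1$, define
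$$D=\operatorname{diag}(\gamma^{1-n},\dots,\gamma^{-1},1,1,1),\qquad \bar G=\gamma D^{-1}G_0.$$
Then $D\bar AD^{-1}=\gamma\bar A$, $\bar CD^{-1}=\bar C$ and $\|D\|\le1$. The vector $\varepsilon$ with blocks $D(\hat x_i-x)$ satisfies
$$\dot\varepsilon=\gamma\mathcal M\varepsilon+d,\qquad |d|\le\bar L|\varepsilon|,$$
where $\bar L$ is a global Lipschitz constant of $a_{\mathcal K}$. For $V=\varepsilon^TP_2\varepsilon$, this gives
$$\dot V\le-(\gamma-2\bar L\|P_2\|)|\varepsilon|^2.$$
If $\gamma\ge2(\bar L+\lambda)\|P_2\|$, then $\dot V\le-2\lambda V$. The map $\Pi$ is globally Lipschitz, which completes the proof. ∎

### B. Distributed control law

Let $q$ be scalar. Suppose that follower $i$ has the smooth global normal form
$$y_i^{(r_i)}=f_i(\zeta_i,\varsigma_i)+g_i(\zeta_i,\varsigma_i)u_i,\qquad \dot\varsigma_i=\gamma_i(\zeta_i,\varsigma_i),$$
where $\zeta_i=(y_i,\dots,y_i^{(r_i-1)})^T$ and $g_i$ never vanishes. Assume that the internal dynamics are bounded-input bounded-state with respect to $\zeta_i$.

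Put $\zeta_i^0=(q,L_pq,\dots,L_p^{r_i-1}q)^T$. Let $(A_i,B_i)$ be the chain of $r_i$ integrators, and choose $K_i$ so that $A_i+B_iK_i$ is Hurwitz. Following the design in [1], take
$$u_i=g_i^{-1}\big[-f_i+L_p^{r_i}q(\hat w_i)+K_i(\zeta_i-\zeta_i^0(\hat w_i))\big].\tag{20}$$

**Corollary 1.** *For these followers, and for any leader trajectory and observer covered by the convergence statement of Theorem 3 or 4, the law (20) keeps all follower states bounded. Moreover, $y_i-q(w)\to0$ exponentially.*

*Proof.* The error $\xi_i=\zeta_i-\zeta_i^0(w)$ satisfies
$$\dot\xi_i=(A_i+B_iK_i)\xi_i+B_i\big(v_i(\hat w_i)-v_i(w)\big),\qquad v_i=L_p^{r_i}q-K_i\zeta_i^0.$$
The forcing term is bounded and decays exponentially. Hence $\zeta_i$ is bounded, and so is $\varsigma_i$. The solution therefore exists for all $t\ge0$, and $\xi_i\to0$ exponentially. ∎

## VI. Examples

**Example 3.** Return to Example 1, and take $A=0$. Let $\psi_t$ be the flow of $\dot y=\sin y$. Then
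$$\varphi_1(w)=w+g(w_2),\qquad g(y)=\Big(\int_0^1\psi_t(y)\,dt,\ \psi_1(y)-y\Big)^T.$$
This is a single ridge map with row $e_2^T$. So (9) can replace Proposition 1 in the proof of Theorem 1, and (17) gives the coordinates. A leader with no observer form for the output $w_1$ thus has an explicit one for a designed output.

**Example 4.** Return to Example 2, and take $A=-I$. We may choose $a=0$ and $\Phi=\mathrm{id}$, with $C(t)$ reading the coordinates in turn. This leader needs $n$ outputs in any time-invariant OCF immersion. Three suffice after an oscillator is added, and one suffices in the periodic form.

## VII. Conclusion

Once the transmitted output may be designed and periodic coordinates are allowed, smoothness and forward completeness suffice for a global single-output observer form of the same dimension. With an added oscillator, three outputs suffice for the classical time-invariant form in every dimension. The geometric approach of [1] therefore extends, on fixed leader-rooted digraphs, to the bounded trajectories of every smooth forward complete leader.

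The general construction uses infinitely many factors, and we give no bound on its computational cost or on the size of the injection. The row $C(t)$ vanishes at some instants, so observability holds over a period and not at each instant. We do not know whether $C$ can be constant in Theorem 1, or whether three outputs can be reduced to two in Theorem 2.
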